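\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Minimax deviation bounds and tests for the mean matrix in leave-two-out stable GMANOVA designs under heteroscedasticity and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-sample inference on a bilateral linear function $L\Theta R'$ of the mean matrix in the generalized multivariate analysis of variance (GMANOVA) model. The error vectors are independent and centered. They may have different distributions, restricted only by a common upper bound on their covariance matrices. The design is assumed to keep a fixed fraction of its information when any two observations are deleted. There is no other restriction on the number of nuisance parameters, and none on the dimension.

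For a fixed number of rows of $L$, we determine the minimax error at every confidence level $1-\delta\ge 1-e^{-4}$, up to a constant factor in the error and an absolute constant factor in $\log(1/\delta)$. It is the error of generalized least squares in a normal model whose variances have been inflated by the least favorable known factors with product at most $1/\delta$. The estimator does not use the covariance bound. In the same sense, and with a known variance bound, the same quantity gives the minimax separation for testing $L\Theta R'=O$ against sparse alternatives.

Stability under the deletion of one observation is not enough. For a main effect in a large two-way layout, three replicates per cell allow normal-theory deviations over a growing range of levels, whereas with two replicates no estimator improves on Chebyshev's inequality by more than a constant. The procedures are not claimed to be computationally efficient.
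\end{abstract}

\section{Introduction}
This paper asks how much a given design can reveal about the mean matrix when nothing is assumed about the errors beyond independence and bounded covariance. Let the rows of the $N\times p$ matrix $X$ be independent observations following the GMANOVA model
\begin{equation}
X=A\Theta B'+\mathcal{E}. \label{eq:model}
\end{equation}
The known matrices $A:N\times k$ and $B:p\times q$ have full column rank, $\Theta$ is unknown, and $\mathcal{E}=(\varepsilon_1,\ldots,\varepsilon_N)'$ has mean $O$. Each $\varepsilon_i$ has its own distribution, with covariance matrix $\Sigma_i$. For known matrices $L:\ell\times k$ and $R:r\times q$ of full row rank, we consider the estimation of $\Delta=L\Theta R'$ and the hypothesis
\begin{equation}
H_0:\Delta=O\quad\text{vs.}\quad H_1:\Delta\neq O. \label{eq:hyp}
\end{equation}

Yamada, Himeno, Tillander and Pavlenko \cite{YHTP} tested (\ref{eq:hyp}) under heteroscedasticity and non-normality, extending the two-sample test of Chen and Qin \cite{CQ}. Their statistic is a quadratic form whose diagonal is removed by solving a linear system of Hadamard type. They closed by asking for guarantees when $p$ is arbitrarily larger than the sample sizes. Lou, Zhang and Wu \cite{LZW} treated a related statistic with growing $k$ and identically distributed errors. For a scalar response, heteroscedasticity with $k$ proportional to $N$ was handled in \cite{CJN,KSS,AS}.

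These results are distributional approximations at a fixed significance level. When there are very many responses, finding the few on which $H_0$ fails requires error probabilities of order $1/r$, which may be far beyond the reach of such approximations. The sparse MANOVA tests of \cite{CX,CLZ} deal with this in one-way layouts, through tail conditions and a limit on the growth of $p$.

Small error probabilities under finite variance are well understood for a single sample; see Catoni \cite{Catoni}, Devroye et al.\ \cite{DLLO}, Lugosi and Mendelson \cite{LM} and, for general function classes, Bartl and Mendelson \cite{BM}. For regression, the deviation bounds of \cite{AC,HS,SZF} control the whole coefficient vector. They contain a term $\sqrt{k/N}$, which is too large by a factor $\sqrt{k}$ for a single contrast. Median-of-means methods need about $\log(1/\delta)$ disjoint subsamples that each identify the contrast, and for a generic design with $k>N/2$ not even two exist. He et al.\ \cite{HJKP} related the tails of regression estimators to breakdown points, in the limit where the design is fixed and the deviation tends to infinity. We know of no earlier characterization of the minimax deviation that is uniform over designs and confidence levels.

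Our answer is expressed by one function of the design,
\begin{equation}
v(t)=\max\Bigl\{\bigl\|L(A'\Lambda^{-1}A)^{-1}L'\bigr\|\ :\ \Lambda=\diag(\lambda_1,\ldots,\lambda_N),\ \lambda_i\ge1,\ \prod_i\lambda_i\le e^t\Bigr\}. \label{eq:v}
\end{equation}
This is the largest variance of generalized least squares that can be produced by inflating the error variances within the budget $e^t$. Suppose that $\ell$ is fixed, that the design is stable under the deletion of any two rows, and that the relevant part of each $\Sigma_i$ is bounded by a matrix $\Psi$. We prove that, for $t\ge4$, the minimax squared error at confidence $1-e^{-t}$ lies between constant multiples of
\[
v(t/4)\,(\tr\Psi+t\|\Psi\|)\quad\text{and}\quad v(C_0t)\,(\tr\Psi+t\|\Psi\|),
\]
where $C_0$ is absolute. No constant depends on $N$, $k$ or $p$. In this sense, arbitrary non-normality costs as much as a definite amount of known heteroscedasticity. For one sample and $t\le N$ the formula reduces to the rate of \cite{LM}. The minimax separation against sparse alternatives is governed by $v(t)$ with $t$ of order $\log r$.

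For a scalar contrast, the result says that Le Cam's two-point bound is attained. Donoho and Liu \cite{DL} and Juditsky and Nemirovski \cite{JN} proved statements of this kind for convex models, and like them we use a minimax argument. Our model is not convex, because mixing two distributions with different means increases the variance. Indeed, the conclusion is false for some designs.

Section \ref{sec:stat} introduces the statistics. Section \ref{sec:main} states the estimation and testing bounds, applies them to two kinds of design, and shows that the design condition cannot be weakened to the deletion of one row. Section \ref{sec:conc} lists what remains open. The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, or the cardinality of a set. Further, $\|\cdot\|$ is the operator norm, $\preceq$ is the Loewner order, $\odot$ is the Hadamard product, $I(\cdot)$ is the indicator function and $\ii=\sqrt{-1}$. The letter $C$ denotes an absolute constant, and $C_\gamma$ a constant that depends only on the number $\gamma$ in A1 below. Both may change from line to line.

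\section{Testing statistic and its expectation}\label{sec:stat}
Put $\mathcal{P}=R(B'B)^{-1}B'$ and $\Gamma=\Theta R'$. Then
\begin{equation}
Y=X\mathcal{P}'=A\Gamma+\Xi,\qquad \Delta=L\Gamma, \label{eq:reduced}
\end{equation}
and the rows of $\Xi$ are the independent vectors $\mathcal{P}\varepsilon_i$. The weighted norms of \cite{YHTP} are covered by absorbing the weights into $L$ and $R$. We write $\cV$ for the column space of $A$, $M=I_N-A(A'A)^{-1}A'$ for the residual projection, and
\[
V_\Lambda=L(A'\Lambda^{-1}A)^{-1}L',\qquad V=L(A'A)^{-1}L'.
\]
Thus $v$ is nondecreasing and $v(0)=\|V\|$.

The statistic of \cite{YHTP} contains no product of an observation with itself, so its variance involves only second moments. We use forms of every degree with this property. A \emph{diagonal-free form} of degree $m\in\{0,\ldots,N\}$ on $\R^N$ is
\[
F(y)=\sum_{|J|=m}f_J\prod_{i\in J}y_i,\qquad\text{with}\quad |F|_2^2=\sum_Jf_J^2 .
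\]
Let $\mathfrak{T}$ be the class of finite sums $T=\sum_aF_a^2$, where the $F_a$ are real diagonal-free forms of any degrees and $\sum_a|F_a|_2^2\le1$.

\begin{lem}\label{lem:T}
The class $\mathfrak{T}$ is a compact convex set of polynomials. Each $T\in\mathfrak{T}$ is even and non-negative, $T(0)\le 1$, and $T(cy)$ is nondecreasing in $c\ge0$. If $\xi\in\R^N$ has independent centered entries with variances at most one, then $E[T(\xi)]\le1$.
\end{lem}
\begin{proof}
Each $T$ is a linear function of a tuple of positive semidefinite matrices, one for each degree, with total trace at most one. This gives compactness and convexity. The next assertions follow from the homogeneity of the $F_a$. Finally, the monomials $\prod_{i\in J}\xi_i$ are orthogonal and have second moments at most one.
\end{proof}

For a scalar response $y=A\beta+\xi$, the set $\{\beta:T(y-A\beta)<e^t\}$ is therefore a confidence set of level $1-e^{-t}$, whichever $T\in\mathfrak{T}$ is used. The problem is to choose $T$ so that the image of this set under $L$ is always small.

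\section{Finite-sample bounds}\label{sec:main}
We make one assumption on the design and one on the errors.
\begin{enumerate}
\item[A1:] There is $\gamma\in(0,1]$ such that $A_{-J}'A_{-J}\succeq\gamma A'A$ whenever $|J|\le2$, where $A_{-J}$ is $A$ without the rows in $J$. Equivalently, all eigenvalues of the principal submatrices of $M$ of order at most two are at least $\gamma$.
\item[D1:] The $\varepsilon_i$ are independent and centered, and $\mathcal{P}\Sigma_i\mathcal{P}'\preceq\Psi$ for all $i$, where $\Psi\ne O$ is positive semidefinite.
\end{enumerate}

\begin{remark}
The coefficient matrix of the linear system in \cite{YHTP} is $M\odot M$. If $M\odot M\succeq2\gamma I_N$, then A1 holds. Indeed, let a $2\times2$ principal submatrix of $M$ have diagonal entries $a\ge b$ and off-diagonal entry $c$. Its Hadamard square has determinant $(ab-c^2)(ab+c^2)\ge2\gamma a^2$, so $ab-c^2\ge\gamma$. Both of its eigenvalues are at most one, and so both are at least $\gamma$. Assumption A1 also holds, with $\gamma=1-2h$, if all leverages are at most $h<1/2$. Conditions of the same type are used for leave-out variance estimation in \cite{KSS,AS}.
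\end{remark}

The following deterministic statement is the main result.

\begin{thm}\label{thm:main}
Assume $\mathrm{A1}$ and let $t\ge1$. There is $T_t\in\mathfrak{T}$, depending only on $A$, $L$, $\gamma$ and $t$, such that for all $y\in\R^N$ and $\beta\in\R^k$,
\[
T_t(y)<e^t\ \text{ and }\ T_t(y-A\beta)<e^t
\quad\Longrightarrow\quad
|L\beta|^2\le D^2(t):=C_\gamma\{\tr V+t\,v(320t)\}.
\]
\end{thm}

\subsection{Minimax deviation and proposed estimator}
Let $\rho(t)$ be the infimum of the numbers $\rho$ for which some estimator satisfies $P(|\hat\Delta-\Delta|>\rho)\le e^{-t}$ for all $\Theta$ and all error distributions obeying D1 with the given $\Psi$.

Our estimator is defined as follows. Let $g\sim N_r(0,I_r)$ if $r\ge2$, and let $g=1$ if $r=1$. For $j\in\mathbb{Z}$ put
\[
\mathcal{C}_j=\Bigl\{G\in\R^{k\times r}:\ P_g\bigl(T_{4t}(2^{-j}(Y-AG)g)\ge e^{4t}\bigr)<e^{-2t}\Bigr\},
\]
where only $g$ is random in $P_g$. These sets are open, increase with $j$, and cover $\R^{k\times r}$. If $\mathcal{C}_j$ is not empty, let $G_j$ be its first element in a fixed enumeration of the rational matrices. Set $\hat\Delta_t=LG_j$ for the smallest such $j$. If there is no smallest, set $\hat\Delta_t=\lim_{j\to-\infty}LG_j$; the proof shows that this limit exists. The estimator does not involve $\Psi$. The use of normally distributed directions is adapted from Catoni and Giulini \cite{CG}.

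\begin{thm}\label{thm:est}
Assume $\mathrm{A1}$, and let $t\ge4$ and $C_0=1280$.
\begin{enumerate}
\item[$\mathrm{(i)}$] For every $r$,
\[
\tfrac16\,v(t/4)\,(\tr\Psi+t\|\Psi\|)\ \le\ \rho^2(t)\ \le\ C_\gamma\,\ell\,v(C_0t)\,(\tr\Psi+t\|\Psi\|).
\]
\item[$\mathrm{(ii)}$] If $r=1$, then for every $\ell$,
\[
\tfrac16\,\Psi\,\{\tr V+t\,v(t/4)\}\ \le\ \rho^2(t)\ \le\ C_\gamma\,\Psi\,\{\tr V+t\,v(C_0t)\}.
\]
\end{enumerate}
The upper bounds are attained by $\hat\Delta_t$. The lower bounds do not need $\mathrm{A1}$.
\end{thm}

\begin{remark}
For fixed $\ell$, normal errors with covariance $\Psi$ give the rate $v(0)(\tr\Psi+t\|\Psi\|)$. This rate survives under D1 if $v(C_0t)/v(0)$ is bounded, and only if $v(t/4)/v(0)$ is bounded. For large $t$ the function $v$ grows exponentially. In that range the theorem determines the logarithm of the best error probability up to a constant factor, but not the radius.
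\end{remark}

\subsection{Proposed testing criterion and its power}
Write $y_a$ and $\Delta_a$ for the $a$-th columns of $Y$ and $\Delta$. For testing we use a known bound on the marginal variances.
\begin{enumerate}
\item[D2:] The $\varepsilon_i$ are independent and centered, and the diagonal entries of each $\mathcal{P}\Sigma_i\mathcal{P}'$ are at most one.
\end{enumerate}
The dependence among the responses is arbitrary. Given $\alpha\in(0,1/e]$, put $t=\log(r/\alpha)$ and use the rule
\begin{equation}
\inf_{\beta:\,L\beta=0}T_t(y_a-A\beta)\ge e^t\quad\Longrightarrow\quad\text{declare }\Delta_a\ne0. \label{eq:test}
\end{equation}
The hypothesis $H_0$ is rejected if some column is declared nonzero.

\begin{thm}\label{thm:test}
\begin{enumerate}
\item[$\mathrm{(i)}$] Assume $\mathrm{A1}$ and $\mathrm{D2}$. With probability at least $1-\alpha$, the rule $(\ref{eq:test})$ selects no column with $\Delta_a=0$ and selects every column with $|\Delta_a|>D(\log(r/\alpha))$.
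\item[$\mathrm{(ii)}$] Let $1\le s<\sqrt r$ be an integer and put $t_s=\frac14\log(r/s^2)$. Consider the alternative that $\Delta$ has exactly $s$ nonzero columns, each of squared length $t_sv(t_s)$. For every design and every test of $H_0$, the two worst-case error probabilities under $\mathrm{D2}$ sum to at least $1-(s^2/r)^{1/4}$.
\end{enumerate}
\end{thm}

Fix $\alpha$, $\gamma$ and $\eta>0$, and suppose that $\ell\le\log r$ and $s\le r^{1/2-\eta}$. As $r\to\infty$, the minimax squared separation per column then lies between $c_1v(c_1\log r)\log r$ and $c_2v(c_2\log r)\log r$, with positive constants $c_1,c_2$. No relation between $r$ and $N$ is required.

\subsection{Examples and necessity of a design condition}
\paragraph{Many continuous covariates.}
Let $A$ have independent standard normal entries, with $k\le(1-\eta)N$. We use the tail bounds for extreme singular values \cite[Theorem II.13]{DS}: for an $n\times k$ normal matrix, each of the events $\{s_{\min}<\sqrt n-\sqrt k-x\}$ and $\{s_{\max}>\sqrt n+\sqrt k+x\}$ has probability at most $e^{-x^2/2}$. By a union bound there is $c=c(\eta)>0$ such that, with probability tending to one,
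\[
A_{-J}'A_{-J}\succeq(\eta/24)^2A'A\quad\text{for all }|J|\le cN.
\]
In particular A1 holds. At most $t$ of the $\lambda_i$ in (\ref{eq:v}) exceed $e$, so $v(t)\le e(24/\eta)^2v(0)$ for $t\le cN$. Hence a contrast can be estimated at the normal-theory rate with failure probability exponentially small in $N$. This holds even if $k=0.99N$ and the errors are asymmetric with only two moments.

\paragraph{Factorial layouts.}
Take $K$ cells with unrestricted means and $n$ observations in each, and let $L$ be one row with entries $\pm\sqrt{n/K}$. An example is the main effect of a two-level factor in a two-way layout with interactions. Here $V_\Lambda$ is the average over the cells of the harmonic mean of their $\lambda_i$. The harmonic mean is at most the geometric mean, and by convexity it is worst to spend the whole budget in one cell. Therefore
\begin{equation}
v(t)=1+\frac{e^{t/n}-1}{K}. \label{eq:layout}
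\end{equation}
For $n\ge3$, A1 holds with $\gamma=1/3$. The normal-theory rate is then attainable up to $t$ of order $n\log(K+1)$, and not for $t$ of larger order. This is neither the cell size $n$ nor the total size $nK$. For $n=2$ the situation is entirely different.

\begin{thm}\label{thm:two}
In this layout let $n=2$ and $r=\Psi=1$. For every $K$ and $t\ge4$,
\[
e^t/16\le\rho^2(t)\le e^t.
\]
\end{thm}

This design keeps half of its information when any one row is deleted, and the linear system of \cite{YHTP} is solvable for it, though singular. By (\ref{eq:layout}), $v(t)\to1$ as $K\to\infty$ for every $t$. Hence Theorem \ref{thm:est} is false, whatever the constants, if $|J|\le2$ in A1 is replaced by $|J|\le1$.

\section{Concluding remarks}\label{sec:conc}
Under A1 and for fixed $\ell$, the effect of non-normality on the estimation of $L\Theta R'$, and on testing against sparse alternatives, is described by the function $v$. The description holds up to constant factors in the error and in $t$, for any dimension.

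Several questions remain. We have not optimized $C_0$, and we do not know whether the factor $\ell$ in Theorem \ref{thm:est}(i) can be replaced by a sharp dependence when $\ell$ and $r$ are both large. The statistic $T_t$ comes from a minimax argument and depends on the level, and we give no efficient algorithm for it. Finally, we have not determined the optimal separation against dense alternatives at very small significance levels.

\appendix
\section{Derivation of the upper bounds}\label{app:upper}
The central step is the following proposition.

\begin{prop}\label{prop:key}
Assume $\mathrm{A1}$ and let $t\ge1$. Let $w$ be a random vector with finitely many values, all in $\cV$, such that
\begin{equation}
E\prod_{i=1}^N|1+u_iw_i|\le\exp(t+|u|^2)\quad\text{for all }u\in\C^N. \label{eq:star}
\end{equation}
Then some value $A\beta$ of $w$ satisfies $|L\beta|^2\le C_\gamma\{\tr V+t\,v(160t)\}$.
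\end{prop}

To prove it, we reweight the distribution of $w$ by an extremal product weight. Extremality gives a version of (\ref{eq:star}) without the term $t$, outside a set of $O(t)$ coordinates. Assumption A1 turns this into a bound on a moment of order greater than two, which rules out rare large entries. Passing to an extremal reweighting is in the spirit of the spread arguments of \cite{ALWZ}. The identities in Appendix \ref{app:mom} are of the leave-out type used in \cite{KSS,AS}.

\subsection{Proof of Theorem \ref{thm:main} from Proposition \ref{prop:key}}
Let $\mathcal{W}$ be the set of pairs $(y,\tilde y)$ with $y-\tilde y=A\beta$ and $|L\beta|>D(t)$. It is enough to find $T\in\mathfrak{T}$ with $T(y)+T(\tilde y)\ge2e^t$ on $\mathcal{W}$. Suppose that there is none. By compactness of $\mathfrak{T}$, there is already none for some finite subset of $\mathcal{W}$. The minimax theorem then gives a random pair in this subset with
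\begin{equation}
E[T(y)+T(\tilde y)]<2e^t\quad\text{for all }T\in\mathfrak{T}. \label{eq:dual}
\end{equation}

Fix $u\in\C^N$ and put $Q(y)=\prod_i\{|1+u_iy_i|^2+|u_iy_i|^2\}$. Since
\[
1+u_i(y_i-\tilde y_i)=(1+u_iy_i)(1-u_i\tilde y_i)+(u_iy_i)(u_i\tilde y_i),
\]
the Cauchy--Schwarz inequality gives
\[
\prod_i|1+u_i(y_i-\tilde y_i)|\le\{Q(y)Q(-\tilde y)\}^{1/2}\le\tfrac12\{Q(y)+Q(-\tilde y)\}.
\]
Expand $Q=\sum_J|F_J|^2$, where $F_J(y)=\prod_{i\in J}u_iy_i\prod_{i\notin J}(1+u_iy_i)$. Let $F_{J,m}$ be the homogeneous part of $F_J$ of degree $m$. By Cauchy--Schwarz again, $|F_J|^2\le2\sum_m2^m|F_{J,m}|^2$. The real and imaginary parts of the polynomials $2^{m/2}F_{J,m}$ are diagonal-free forms, and their squared coefficients sum to $\prod_i(1+4|u_i|^2)$. Hence $Q\le2e^{4|u|^2}T$ for some $T\in\mathfrak{T}$.

Since $T$ is even, (\ref{eq:dual}) yields $E\prod_i|1+u_i(y_i-\tilde y_i)|\le2\exp(t+4|u|^2)$. Thus $w=(y-\tilde y)/2$ satisfies (\ref{eq:star}) with $2t$ in place of $t$. If the constant in $D(t)$ is large enough, Proposition \ref{prop:key} contradicts the definition of $\mathcal{W}$. \qed

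\subsection{One-dimensional weights}
Let $\theta=9/10$, and let $\tau_*\ge1$ be a power of two. The \emph{nodes} are $\pm1,\pm2,\pm4,\ldots,\pm\tau_*$, and the \emph{cells} are the intervals between consecutive nodes, including $[-1,1]$. For a node $\nu$, let $\chi_\nu$ be the function on $[-\tau_*,\tau_*]$ that is linear on each cell, equals one at $\nu$, and vanishes at the other nodes. Then
\begin{equation}
\sum_\nu\chi_\nu(x)=1,\qquad\sum_\nu\nu\chi_\nu(x)=x,\qquad x^2\le\sum_\nu\nu^2\chi_\nu(x)\le1+2x^2. \label{eq:hat}
\end{equation}

A \emph{weight} is specified by a power of two $\tau\in[1,\tau_*]$, numbers $a\ge0$ and $b\in\R$, and free values $f_\nu\ge0$ for $|\nu|>\tau$. For $|\nu|\le\tau$ we put $f_\nu=\exp(b\nu/\tau+a\nu^2/\tau^2)$. The \emph{price} $\pi$ and the weight function $\phi$ are
\[
\pi=\tau^{-2}e^{2a+b^2}+\sum_{|\nu|>\tau}\nu^{-2}f_\nu,\qquad
\phi(x)=e^{-3C_1\pi}f(x),\qquad f(x)=\prod_\nu f_\nu^{\chi_\nu(x)},
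\]
where $0^0=1$ and $C_1$ is fixed in the next lemma.

\begin{lem}\label{lem:w}
There are absolute constants $C_1,C_2\ge1$ for which the following hold on $[-\tau_*,\tau_*]$.
\begin{enumerate}
\item[$\mathrm{(i)}$] For each weight there is $u\in\C$ with $|u|^2=C_1\pi$ and $\phi(x)\le|1+ux|^2e^{-2|u|^2}$. In particular, $\phi(x)\le(1+x^2)e^{-C_1\pi}$.
\item[$\mathrm{(ii)}$] If $2a+b^2>C_2$, another weight $\tilde\phi$ satisfies $\tilde\phi\ge c\phi$ for some $c>1$.
\item[$\mathrm{(iii)}$] Let $2a+b^2\le C_2$ and put $\varsigma=\sum_{|\nu|>\tau}f_\nu$. There is $c\in\R$ such that, for every $z\in\C$ with $|z|\le1$, some weight $\tilde\phi$ satisfies
\[
\tilde\phi(x)\ge\phi(x)\,|1+zx|^{2\theta}\exp\{-c\,\mathrm{Re}\,z-C(1+\varsigma)|z|^2\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\omega=e^{2a+b^2}$, and note that $|b|+a\le(1+\log\omega)/2$.

(i) For $|x|\le\tau$ we have $\log f(x)=bx/\tau+a\chi$, where $x^2/\tau^2\le\chi\le\min\{1,(1+2x^2)/\tau^2\}$ by (\ref{eq:hat}). Taylor's formula gives
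\[
f(x)\le1+bx/\tau+\chi\{a+(a^2+b^2)e^{|b|+a}\}\le1+bx/\tau+C\omega\chi .
\]
For $|x|>\tau$, both endpoints $\nu$ of a cell containing $x$ satisfy $\tau\le|\nu|\le2|x|$ and $f_\nu\le2\pi\nu^2$. Hence $f(x)\le8\pi x^2$, while $|bx/\tau|\le\pi x^2$. For a suitable $C_1$, and all $x$, we obtain
\[
f(x)\le1+bx/\tau+C_1\pi(1+x^2)\le(1+C_1\pi)(1+2\alpha x+C_1\pi x^2),\qquad 2\alpha=\frac{b}{\tau(1+C_1\pi)}.
\]
As $\alpha^2\le\pi$, the last factor equals $|1+ux|^2$ for a number $u$ with $\mathrm{Re}\,u=\alpha$ and $|u|^2=C_1\pi$. This proves the first claim. The second follows from $|1+ux|^2\le(1+|u|^2)(1+x^2)$.

(ii) If $\tau\ge2$, replace $(\tau,a,b)$ by $(\tau/2,a/4,b/2)$ and keep $f_{\pm\tau}$ as free values. The function $f$ is unchanged. The price changes by at most $\tau^{-2}(4\omega^{1/4}+2\sqrt{e\omega}-\omega)$, which is negative for large $\omega$. If $\tau=1$, replace $a$ and $b$ by zero. This divides $f$ by at most $\sqrt{e\omega}$ and lowers the price by $\omega-1$, which is again a gain for large $\omega$.

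(iii) Put $\alpha=\mathrm{Re}\,z$ and $d_\nu=1+2\alpha\nu+C_3|z|^2\nu^2$. We first show that, for a large absolute constant $C_3$,
\begin{equation}
\prod_\nu d_\nu^{\chi_\nu(x)}\ge|1+zx|^2. \label{eq:d}
\end{equation}
If both endpoints of the cell of $x$ have $|z\nu|\le2$, then $d_\nu\ge\exp(2\alpha\nu+|z|^2\nu^2)$ at both. By (\ref{eq:hat}), the left side of (\ref{eq:d}) is at least $\exp(2\alpha x+|z|^2x^2)\ge|1+zx|^2$. Otherwise both endpoints have $|z\nu|>1$, and then $d_\nu\ge9|z\nu|^2\ge(1+|zx|)^2$.

By (\ref{eq:d}), it suffices to find a weight with $\tilde f_\nu\ge f_\nu d_\nu^\theta$ at all nodes and with price at most $\pi+c'\alpha+C(1+\varsigma)|z|^2$, where $c'$ does not depend on $z$.

For $|\nu|>\tau$ take $\tilde f_\nu=f_\nu d_\nu^\theta$. Since $d_\nu^\theta\le1+\theta(d_\nu-1)$, this part of the price grows by at most $c_1\alpha+C_3\varsigma|z|^2$, where $c_1=2\theta\sum_{|\nu|>\tau}f_\nu/\nu$. For the other nodes we use $d_\nu^\theta\le\exp(2\theta\alpha\nu+C_3|z|^2\nu^2)$ and distinguish two cases.

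If $|z|\tau\le1$, keep $\tau$ and take $\tilde b=b+2\theta\alpha\tau$ and $\tilde a=a+C_3|z|^2\tau^2$. All these numbers are bounded. By Taylor's formula, the first term of the price grows by at most $c_2\alpha+C|z|^2$, where $c_2=4\theta b\omega/\tau$.

If $|z|\tau>1$, let $\tilde\tau$ be the power of two in $(1/(2|z|),1/|z|]$, and take
\[
\tilde b=b\tilde\tau/\tau+2\theta\alpha\tilde\tau,\qquad
\tilde a=a\tilde\tau^2/\tau^2+C_3|z|^2\tilde\tau^2,\qquad
\tilde f_\nu=f_\nu d_\nu^\theta\quad(\tilde\tau<|\nu|\le\tau).
\]
Again $\tilde a$ and $\tilde b$ are bounded, so the first term of the new price is at most $C|z|^2$. Because $\theta<1$, the new free values contribute at most
\[
C\sum_{|\nu|>1/|z|}\nu^{-2}|z\nu|^{2\theta}\le C|z|^2.
\]
In this case $|c_2\alpha|\le C|z|^2$. Hence $c'=c_1+c_2$ serves in both cases.
\end{proof}

\subsection{The extremal reweighting}
We now begin the proof of Proposition \ref{prop:key}. For $S\subset\{1,\ldots,N\}$, let $M^S$ be the orthogonal projection onto $\{c\in\cV^\perp:c_i=0\text{ for }i\in S\}$. Then $M-M^S$ is a projection of rank at most $|S|$, and it increases with $S$. Consequently the set
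\[
\cl(S)=\{i:(M-M^S)_{ii}>\gamma/4\}
\]
increases with $S$ and has at most $4|S|/\gamma$ elements.

Let $H\ge10$ be a constant depending only on $\gamma$, to be chosen in Appendix \ref{app:mom}. Put $H_1^2=e^2H\,8^{4/\gamma}$ and $x=w/H_1$. Choose $\tau_*$ so that $\tau_*^2\ge3C_1N$ and every coordinate of every value of $x$ lies in $[-\tau_*,\tau_*]$.

A \emph{configuration} consists of disjoint sets $S$ and $U$ with $U\subset\cl(S)$, together with weights $\phi_i$ for $i\notin S$. It defines the function
\[
\Phi(x)=\prod_{i\in S}\{Hx_i^2\,I(|x_i|>1)\}\ \prod_{i\in U}\{8\,I(|x_i|\le1)\}\ \prod_{i\notin S}\phi_i(x_i).
\]
Take $u_i=\ii H_1$ for $i\in S$, and take $u_i$ from Lemma \ref{lem:w}(i) for $i\notin S$. Since $8^{|U|}\le8^{4|S|/\gamma}$, we have $\Phi(x)\le\prod_i|1+u_ix_i|^2\exp(-2|u_i|^2/H_1^2)$. By (\ref{eq:star}),
\begin{equation}
E[\Phi^{1/2}]\le e^t. \label{eq:adm}
\end{equation}

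Choose a configuration that maximizes $Z=E[\Phi^{\theta/2}]$. The configuration with $S=U=\emptyset$, and with $\tau=\tau_*$ and $a=b=0$ for every $i$, has $Z\ge e^{-1}$. The maximum is attained: there are finitely many discrete choices, $Z$ is continuous in the other parameters, these range over a compact set when the prices are bounded, and $Z\to0$ when a price tends to infinity, by Lemma \ref{lem:w}(i).

Let $P_*$ be the distribution with density $\Phi^{\theta/2}/Z$, let $E_*$ be its expectation, and put $\mathcal{K}=E_*\log(\Phi^{\theta/2}/Z)$. Jensen's inequality gives $E_*\log h\le\log E[h]+\mathcal{K}$ for every $h\ge0$. With $h=\Phi^{1/2}$ and (\ref{eq:adm}), we get $\mathcal{K}\le\theta(t+\mathcal{K})+1$, so that $\mathcal{K}\le19t$. Applying the same inequality to (\ref{eq:star}) yields
\begin{equation}
\sum_i\bigl\{E_*\log|1+u_ix_i|-|u_i|^2/H_1^2\bigr\}\le20t\quad\text{for all }u\in\C^N. \label{eq:budget}
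\end{equation}
Take $u_i=\ii H_1$ on $S$ and $u_i=0$ elsewhere. As $H_1\ge e^2$,
\begin{equation}
|S|+E_*\sum_{i\in S}\log|x_i|\le20t, \label{eq:S}
\end{equation}
and each logarithm here is positive under $P_*$.

We now draw three consequences of maximality. Let $\mathcal{I}$ be the complement of $S\cup U$.

First, move an index $i\in\mathcal{I}$ into $S$. This is allowed because $\cl$ is increasing. Since $\phi_i\le1+x_i^2$, the move multiplies $\Phi$ by at least $H/2$ on $\{|x_i|>1\}$. Therefore
\begin{equation}
P_*(|x_i|>1)\le\eta:=(2/H)^{\theta/2}\le1/2\quad\text{for }i\notin S. \label{eq:rare}
\end{equation}
For $i\in U$ this probability is zero.

Second, suppose that some $i\in\mathcal{I}$ belonged to $\cl(S)$. Moving it into $U$ would multiply $Z$ by at least $8^{\theta/2}/2>1$. Hence
\begin{equation}
\mathcal{I}\cap\cl(S)=\emptyset. \label{eq:closed}
\end{equation}

Third, vary the weights. Put $s=1+\max_{i\notin S}E_*x_i^2$, where an empty maximum is zero. By Lemma \ref{lem:w}(ii), every $\phi_i$ has $2a+b^2\le C_2$. Differentiating $Z$ with respect to the logarithm of a positive free value of $\phi_i$ gives $E_*\chi_\nu(x_i)=3C_1\nu^{-2}f_\nu$. By (\ref{eq:hat}), the number $\varsigma$ belonging to $\phi_i$ is therefore at most $2s$.

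Now replace all the weights simultaneously by those of Lemma \ref{lem:w}(iii). Put $\vartheta=\theta^2=0.81$. Maximality gives real numbers $c_i$ such that
\[
E_*\prod_{i\notin S}|1+z_ix_i|^{\vartheta}\le\exp\Bigl(\sum_{i\notin S}c_i\,\mathrm{Re}\,z_i+Cs|z|^2\Bigr)\quad\text{if }\max_i|z_i|\le1.
\]
There is equality at $z=0$. Comparing first derivatives shows that $c_i=\vartheta\bar x_i$, where $\bar x=E_*x$.

Finally, we center and put $y=(x-\bar x)/\sqrt s\in\cV$. For $i\notin S$ and $|z_i|\le1/2$, write
\[
1+z_iy_i=(1-\zeta_i)(1+\tilde z_ix_i),\qquad\zeta_i=\frac{z_i\bar x_i}{\sqrt s},\qquad\tilde z_i=\frac{z_i}{\sqrt s\,(1-\zeta_i)}.
\]
Here $|\zeta_i|\le|z_i|$, $|\tilde z_i|\le2|z_i|/\sqrt s$, and $\log|1-\zeta_i|+\bar x_i\,\mathrm{Re}\,\tilde z_i\le C|z_i|^2$. Thus
\begin{equation}
E_*\prod_{i\notin S}|1+z_iy_i|^{\vartheta}\le\exp(C|z|^2)\quad\text{if }\max_i|z_i|\le1/2. \label{eq:spread}
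\end{equation}
The constant is absolute. In particular, it does not depend on $H$.

\subsection{Moment bounds}\label{app:mom}
Put $\kappa=3\vartheta>2$. We show that
\begin{equation}
m:=\max_{i\notin S}E_*|y_i|^\kappa\le C_\gamma, \label{eq:m}
\end{equation}
with a constant that does not depend on $H$. The number $m$ is finite because $y$ has finitely many values. For $i\in U$ we have $|y_i|\le2$, so only $i\in\mathcal{I}$ needs attention.

\paragraph{Cubic forms.}
For real vectors $a,b,c$ that vanish on $S$, let $[a,b,c]=\sum a_ib_jc_ly_iy_jy_l$, where the sum is over distinct indices. This is the coefficient of $\zeta_1\zeta_2\zeta_3$ in
\[
F(\zeta)=\prod_i\{1+(\zeta_1a_i+\zeta_2b_i+\zeta_3c_i)y_i\}.
\]
By Cauchy's estimate, it is bounded by $C$ times the maximum of $|F|$ on the polydisc of radius $1/12$. As $|F|^\vartheta$ is plurisubharmonic, its maximum there is at most $C$ times its average on the polydisc of radius $1/6$. If $|a|,|b|,|c|\le1$, then (\ref{eq:spread}) applies at every point of the larger polydisc. By homogeneity,
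\begin{equation}
E_*\bigl|[a,b,c]\bigr|^\vartheta\le C(|a|\,|b|\,|c|)^\vartheta. \label{eq:cubic}
\end{equation}

\paragraph{Pairs of coordinates.}
Let $i\ne j$ lie in $\mathcal{I}$. By A1 and (\ref{eq:closed}), the principal submatrix of $M^S$ on $\{i,j\}$ has both eigenvalues at least $\gamma/2$. Hence the range of $M^S$ contains a vector $c$ with $c_i=0$, $c_j=1$ and $|c|^2\le2/\gamma$. Since $c'y=0$, we have $y_iy_j^2=-[e_i,e_j,c]$, where $e_i$ is the $i$-th coordinate vector. By (\ref{eq:cubic}),
\begin{equation}
E_*\min(|y_i|,|y_j|)^\kappa\le C_\gamma. \label{eq:pair}
\end{equation}
The same bound is trivial if $j\in U$.

\paragraph{Single coordinates.}
For a real vector $\xi$, let $p_n=\sum_j\xi_j^n$. Let $\sigma_3(\xi)$ be its third elementary symmetric function, and put $\xi^2=(\xi_j^2)_j$. Newton's identity gives
\[
6\sigma_3(\xi)=p_1^3-3p_1p_2+2p_3,\qquad
6\sigma_3(\xi^2)\ge p_2^2\,(p_2-3\max_j\xi_j^2).
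\]
As $|p_3|\le p_2^{3/2}$, the first relation gives $|p_1|\le C\{|\sigma_3(\xi)|^{1/3}+p_2^{1/2}\}$. Combined with the second, this yields
\begin{equation}
\Bigl|\sum_j\xi_j\Bigr|\le C\Bigl\{\max_j|\xi_j|+|\sigma_3(\xi)|^{1/3}+\sigma_3(\xi^2)^{1/6}\Bigr\}. \label{eq:newton}
\end{equation}

Fix $i\in\mathcal{I}$. The $i$-th column of $M^S$ provides a vector $c$ that vanishes on $S\cup\{i\}$ and satisfies $|c|^2\le2/\gamma$ and $y_i=\sum_jc_jy_j$. Apply (\ref{eq:newton}) with $\xi_j=c_jy_j$. By (\ref{eq:cubic}), $E_*|\sigma_3(\xi)|^\vartheta\le C_\gamma$. Moreover,
\[
(\gamma/8)^3\sigma_3(\xi^2)\le\prod_j(1+\gamma\xi_j^2/8),
\]
so (\ref{eq:spread}) with $z=\ii\sqrt{\gamma/8}\,c$ gives $E_*\sigma_3(\xi^2)^{\vartheta/2}\le C_\gamma$.

Now split the maximum in (\ref{eq:newton}) according to whether $|c_j|\le\epsilon$. Since the left side of (\ref{eq:newton}) is $|y_i|$, any term on the right may be truncated at $|y_i|$. We obtain
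\[
|y_i|\le C_\gamma\Bigl\{\max_{|c_j|\le\epsilon}|c_jy_j|+\max_{|c_j|>\epsilon}\min(|y_i|,|y_j|)+|\sigma_3(\xi)|^{1/3}+\sigma_3(\xi^2)^{1/6}\Bigr\}.
\]
The first maximum has $\kappa$-th moment at most $m\sum_{|c_j|\le\epsilon}|c_j|^\kappa\le2m\epsilon^{\kappa-2}/\gamma$. The second has at most $2/(\gamma\epsilon^2)$ terms, each covered by (\ref{eq:pair}). Therefore
\[
m\le C_\gamma(1+\epsilon^{-2}+\epsilon^{\kappa-2}m),
\]
and a sufficiently small $\epsilon=\epsilon(\gamma)$ gives (\ref{eq:m}).

\paragraph{Covariance and mean.}
By (\ref{eq:rare}), (\ref{eq:m}) and H\"older's inequality, for $i\notin S$,
\[
E_*x_i^2\le1+\eta^{1-2/\kappa}(E_*|x_i|^\kappa)^{2/\kappa}\le1+C_\gamma\eta^{1-2/\kappa}s.
\]
We now fix $H$ so that $C_\gamma\eta^{1-2/\kappa}\le1/2$. Then $s\le4$.

Let $x^\circ$ denote $x$ with its coordinates in $S$ replaced by zero. Expanding (\ref{eq:spread}) to second order, for real $z$ vanishing on $S$, gives
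\[
\vartheta^2E_*(z'y)^2-\vartheta\sum_iz_i^2E_*y_i^2\le C|z|^2 .
\]
Next, use (\ref{eq:budget}) with $u_i=(1+\ii)\bar x_i/10$ for $i\notin S$ and $u_i=0$ on $S$. With $h=\bar x_ix_i/5$ we have $2\log|1+u_ix_i|=\log(1+h+h^2/2)\ge h-h^2/2$. As $E_*x_i^2\le3$, the $i$-th term of (\ref{eq:budget}) is at least $\bar x_i^2/20$. We conclude that
\begin{equation}
\Var_*(x^\circ)\preceq CI_N,\qquad|E_*x^\circ|^2\le400t. \label{eq:cov}
\end{equation}

\subsection{Completion of the proof of Proposition \ref{prop:key}}
Let $\cV_2$ consist of the vectors in $\cV$ that vanish on $S$, and let $\cV_1$ be its orthogonal complement in $\cV$. Then $\dim\cV_1\le|S|$. Write $x=A\beta_1+A\beta_2$ with $A\beta_1\in\cV_1$ and $A\beta_2\in\cV_2$.

The space $\cV_1^\circ=\{u^\circ:u\in\cV_1\}$ is orthogonal to $\cV_2$. Hence $(A\beta_1)^\circ$ and $A\beta_2$ are the orthogonal projections of $x^\circ$ onto $\cV_1^\circ$ and $\cV_2$. Also $L\beta_2=WA\beta_2$, where $W=L(A'A)^{-1}A'$ satisfies $WW'=V$. By (\ref{eq:S}) and (\ref{eq:cov}),
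\[
E_*|(A\beta_1)^\circ|^2\le Ct,\qquad
E_*|L\beta_2|^2\le C(\tr V+t\|V\|),\qquad
E_*\sum_{i\in S}\log x_i^2\le40t.
\]
By Markov's inequality, there is a point in the support of $P_*$ at which each of the three non-negative variables is at most four times its bound.

At this point put $\lambda_i=x_i^2$ for $i\in S$ and $\lambda_i=1$ otherwise. Then $\lambda_i\ge1$ and $\prod_i\lambda_i\le e^{160t}$. Since $A\beta_1$ agrees with $x$ on $S$,
\[
|L\beta_1|^2\le\|V_\Lambda\|\,\beta_1'A'\Lambda^{-1}A\beta_1\le v(160t)\,(|S|+Ct)\le Ct\,v(160t).
\]
As $w=H_1x$ and $H_1$ depends only on $\gamma$, the proposition follows. \qed

\subsection{Proofs of the upper bounds in Theorems \ref{thm:est} and \ref{thm:test}}
Let $G,\tilde G\in\mathcal{C}_j$ and put $F=L(G-\tilde G)$. By Theorem \ref{thm:main},
\[
P_g\bigl(|Fg|>2^jD(4t)\bigr)<2e^{-2t}.
\]
If $r=1$, this means that $|F|\le2^jD(4t)$. If $r\ge2$, the Paley--Zygmund inequality gives $P_g(|Fg|^2\ge|F|^2/2)\ge1/12$. Projecting $g$ on a leading right singular vector of $F$ gives
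\[
P_g(|Fg|^2\ge t\|F\|^2)\ge\sqrt{2/\pi}\,e^{-(\sqrt t+1)^2/2}.
\]
Both probabilities exceed $2e^{-2t}$ when $t\ge4$. Since $|F|^2\le\ell\|F\|^2$ and $\tr V\le\ell\,v(0)$,
\[
|F|^2\le\min(2,\ell/t)\,4^jD^2(4t)\le C_\gamma\,\ell\,4^j\,v(1280t).
\]
In either case, $LG_j$ converges as $j\to-\infty$ if no $\mathcal{C}_j$ is empty. Moreover, the same bounds hold for $F=\hat\Delta_t-\Delta$ whenever $\Gamma\in\mathcal{C}_j$.

Put $s_0=\sqrt\Psi$ if $r=1$, and $s_0=\sqrt{\tr\Psi}+\sqrt{8t\|\Psi\|}$ otherwise. Gaussian concentration gives $P_g(g'\Psi g>s_0^2)\le e^{-4t}$. Choose $j$ with $s_0\le2^j<2s_0$. For fixed $g$ with $g'\Psi g\le s_0^2$, Lemma \ref{lem:T} applies to $2^{-j}\Xi g$. Hence
\[
E\bigl[P_g\bigl(T_{4t}(2^{-j}\Xi g)\ge e^{4t}\bigr)\bigr]\le2e^{-4t},
\]
and $P(\Gamma\notin\mathcal{C}_j)\le2e^{-2t}\le e^{-t}$. This proves the upper bound in (ii), and that in (i) for $r\ge2$. For $r=1$, the upper bound in (i) follows from (ii).

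For Theorem \ref{thm:test}(i), use Lemma \ref{lem:T} and a union bound. With probability at least $1-re^{-t}=1-\alpha$, every column $\xi$ of $\Xi$ has $T_t(\xi)<e^t$. On this event, a column with $\Delta_a=0$ is not selected. By Theorem \ref{thm:main}, a column that is not selected has $|\Delta_a|\le D(t)$. \qed

\section{Lower bounds}\label{app:lower}
Every instance of (\ref{eq:reduced}) arises from (\ref{eq:model}) by taking $X=Y(RR')^{-1}RB'$, and then $X$ contains no more information than $Y$. We may therefore work with $Y$.

We need one preliminary construction. Given $t_1>0$, let $\Lambda$ attain $v(t_1)$. Choose $\beta$ with $\beta'A'\Lambda^{-1}A\beta=t_1$ and $|L\beta|^2=t_1v(t_1)$, and put $w=A\beta$. Since $1+w_i^2\le\lambda_i\exp(w_i^2/\lambda_i)$,
\begin{equation}
\prod_i(1+w_i^2)\le e^{2t_1}. \label{eq:w}
\end{equation}

\subsection{Proof of the lower bounds in Theorem \ref{thm:est}}
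Take $t_1=t/4$. On the two points $\pm(1+w_i^2)^{1/2}$ there are distributions with means $w_i$ and $-w_i$. Both have variance one, and their Hellinger affinity is $(1+w_i^2)^{-1/2}$. Let the $i$-th row of $Y$ be such a variable multiplied by $\|\Psi\|^{1/2}$ times a leading unit eigenvector of $\Psi$.

The two resulting product distributions satisfy D1, and by (\ref{eq:w}) their affinity is at least $e^{-t_1}$. By Le Cam's inequality, every test between them has an error probability of at least $e^{-2t_1}/4>e^{-t}$. Hence
\begin{equation}
\rho^2(t)\ge\tfrac14\,t\,v(t/4)\,\|\Psi\|. \label{eq:l1}
\end{equation}

Next, take any $\Lambda$ allowed in the definition of $v(t_1)$. Let the $i$-th row of $\Xi$ be $N_r(0,\lambda_i\Psi)$ with probability $1/\lambda_i$, and zero otherwise. This satisfies D1, and the distribution of $\Xi$ is at least $e^{-t_1}$ times $N(0,\Lambda\otimes\Psi)$.

In the normal model with this known covariance, generalized least squares minimizes the worst-case probability of leaving a ball, by Anderson's lemma and diffuse normal priors. Its squared error is at least $\frac12\tr V_\Lambda\tr\Psi$ with probability at least $1/12$, by the Paley--Zygmund inequality. Since $e^{-t_1}/12>e^{-t}$,
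\begin{equation}
\rho^2(t)\ge\tfrac12\tr V_\Lambda\,\tr\Psi. \label{eq:l2}
\end{equation}
Combine (\ref{eq:l1}) with (\ref{eq:l2}), using a maximizing $\Lambda$ for (i) and $\Lambda=I_N$ for (ii). \qed

\subsection{Proof of Theorem \ref{thm:test}(ii)}
Take $t_1=t_s$. On the two points $w_i/2\pm(1+w_i^2/4)^{1/2}$ there are distributions $P_{0i}$ and $P_{1i}$ with means $0$ and $w_i$. Both have variance one, and $\chi^2(P_{1i},P_{0i})=w_i^2$.

Under $H_0$, let the columns of $Y$ be independent with distribution $\bigotimes_iP_{0i}$. Under the alternative, use $\bigotimes_iP_{1i}$ instead on a uniformly chosen set $J$ of $s$ columns. Let $\tilde J$ be an independent copy of $J$. By (\ref{eq:w}) and Hoeffding's comparison of sampling with and without replacement, the divergence of the mixture from the null distribution satisfies
\[
1+\chi^2\le E\exp(2t_s|J\cap\tilde J|)\le\exp(s^2e^{2t_s}/r)=\exp(s/\sqrt r).
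\]
The total variation distance is thus at most $\frac12\sqrt{\chi^2}\le(s^2/r)^{1/4}$. \qed

\subsection{Proof of Theorem \ref{thm:two}}
The upper bound is Chebyshev's inequality for least squares. For the lower bound, put $\delta=e^{-t}$ and $b^2=K/(8\delta)$. Let $\xi_1,\ldots,\xi_K$ be independent, equal to $b$ and $-b$ with probability $1/(2b^2)$ each, and zero otherwise. Let $\beta$ be independent of $\xi$ and uniform on $\{b,2b,\ldots,mb\}^K$.

Consider the data $(\beta_a+\xi_a,\beta_a)$ in cell $a$. They arise from the cell means $\beta$ and the errors $(\xi_a,0)$. They can also be written with the cell means $\beta+\xi$ and the errors $(0,-\xi_a)$. Both error distributions satisfy D1, and the distribution of $(\beta+\xi,\xi)$ is within $K/m$ of that of $(\beta,\xi)$ in total variation.

An estimator with radius $\rho$ at confidence $1-\delta$ is therefore within $\rho$ of both $L\beta$ and $L(\beta+\xi)$ with probability at least $1-2\delta-K/m$. Letting $m\to\infty$ gives $P(|L\xi|>2\rho)\le2\delta$. However, exactly one $\xi_a$ is nonzero with probability at least $8\delta(1-8\delta)>2\delta$, and then $|L\xi|=1/(2\sqrt\delta)$. Hence $\rho^2\ge1/(16\delta)$. \qed

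\begin{thebibliography}{99}
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 194:795--815, 2021.
\bibitem{AS} S. Anatolyev and M. S{\o}lvsten. Testing many restrictions under heteroskedasticity. \emph{J. Econometrics}, 236, 2023. arXiv:2003.07320.
\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.}, 39:2766--2794, 2011.
\bibitem{BM} D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116.
\bibitem{CX} T. T. Cai and Y. Xia. High-dimensional sparse MANOVA. \emph{J. Multivariate Anal.}, 131:174--196, 2014.
\bibitem{Catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48:1148--1185, 2012.
\bibitem{CG} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
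\bibitem{CJN} M. D. Cattaneo, M. Jansson and W. K. Newey. Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.}, 113:1350--1361, 2018.
\bibitem{CLZ} S. X. Chen, J. Li and P.-S. Zhong. Two-sample and ANOVA tests for high dimensional means. \emph{Ann. Statist.}, 47:1443--1474, 2019.
\bibitem{CQ} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.}, 38:808--835, 2010.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, pages 317--366. North-Holland, 2001.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725, 2016.
\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.
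\bibitem{HJKP} X. He, J. Jure\v{c}kov\'a, R. Koenker and S. Portnoy. Tail behavior of regression estimators and their breakdown points. \emph{Econometrica}, 58:1195--1214, 1990.
\bibitem{HS} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 17(18):1--40, 2016.
\bibitem{JN} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37:2278--2300, 2009.
\bibitem{KSS} P. Kline, R. Saggio and M. S{\o}lvsten. Leave-out estimation of variance components. \emph{Econometrica}, 88:1859--1898, 2020.
\bibitem{LZW} Z. Lou, X. Zhang and W. B. Wu. High dimensional analysis of variance in multivariate linear regression. arXiv:2301.04209.
\bibitem{LM} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 47:783--794, 2019.
\bibitem{SZF} Q. Sun, W.-X. Zhou and J. Fan. Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.}, 115:254--265, 2020.
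\bibitem{YHTP} T. Yamada, T. Himeno, A. Tillander and T. Pavlenko. Test for mean matrix in GMANOVA model under heteroscedasticity and non-normality for high-dimensional data. arXiv:2008.04692.
\end{thebibliography}

\end{document}
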